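# THE MODEL MATCHING PROBLEM FOR BILINEAR DISCRETE INPUT-OUTPUT SYSTEMS WITH UNRESTRICTED CONTROLLERS. AN UNDECIDABILITY THEOREM.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kotsios gave symbolic algorithms that look for a linear feedback law making a polynomial input-output system follow a linear desired system. We show that exact matching, for all initial conditions, is undecidable when the controller is unrestricted. This holds for bilinear single-input single-output systems with rational coefficients and bounded delays, and for one fixed stable desired system. Each system we construct either has a desired output that no input produces, or is matched by a static feedback law that is real-analytic off a fixed hyperplane. A second theorem gives undecidability for polynomial and for continuous feedback laws, with systems of unrestricted degree and the desired system $y(t)=\frac12y(t-1)$.

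**Keywords:** Bilinear, Discrete, Model Matching, Cross-products, Undecidability, Hilbert's Tenth Problem.

## 1 Introduction

Symbolic computation is a common tool in nonlinear control design, so it is useful to know which design problems lie beyond it. In the model matching problem we seek a controller that makes a given system behave like a linear one. Kotsios [6] treats this problem for polynomial systems with cross-products, that is, products of delayed inputs and outputs. His algorithms give sufficient conditions for a linear feedback law, and they leave internal stability aside. One may hope to extend them to a complete test for general controllers. We prove that no such test exists.

Our main theorem concerns the simplest systems with cross-products, the bilinear ones:
$$F[y,u](t):=y(t)+\sum_{i=1}^{K}a_iy(t-i)-\sum_{j=1}^{K}b_ju(t-j)-\sum_{i,j=1}^{K}c_{ij}y(t-i)u(t-j)=0.\tag{1}$$
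The desired system is a linear recurrence $A_dy^*=0$. Its real solutions on $\mathbf Z$ are the *desired outputs*. We use three terms.

- An input $u:\mathbf Z\to\mathbf R$ *reproduces* $y^*$ if $F[y^*,u](t)=0$ for all $t\ge0$.
- A law $u(t)=S(y(t-1),\dots,y(t-\ell))$ *matches* the desired system if the input it generates from each desired output reproduces that output. Equivalently, the closed loop and the desired system agree under identical initial conditions, as in [6].
- The system $F$ is *matchable* if every desired output is reproduced by some input. Without this, no controller can match, whether static, dynamic, time-varying or non-causal.

If (1) is linear and some $b_j\ne0$, we can solve for the most recent input, so the system is matchable. The same recursion works with cross-products as long as the coefficient of that input does not vanish. Inversion methods [7] work under regularity assumptions of this kind. A short example shows what happens without them. For the desired system $y(t)=2y(t-1)-y(t-2)$, the system
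$$y(t)-3y(t-1)+2y(t-2)+y(t-2)[u(t-1)+u(t-2)]-c[y(t-1)-y(t-2)]u(t-1)=0\tag{2}$$
is matchable exactly when $c$ is not a nonnegative integer (Example 2.1).

We show that cross-products can express every Diophantine equation in this way. For a certain fixed $N$, take the stable desired system
$$A_dy(t):=y(t)-\tfrac12y(t-N)-\tfrac18y(t-3N)+\tfrac1{16}y(t-4N)=0.\tag{3}$$
Our results are the following.

(a) Matchability to (3) of systems (1) with rational coefficients is $\Pi^0_1$-complete, that is, equivalent to non-halting, already for one fixed $K$ (Theorem 4.1 and Corollary 4.1). The matchable systems in the reduction have a static feedback law, real-analytic off a hyperplane, whose inputs tend to zero along every desired output.

(b) If systems of arbitrary degree and delays are allowed, matching by polynomial laws and matching by continuous laws are undecidable for the desired system $y(t)=\frac12y(t-1)$ (Theorem 5.1).

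The closest earlier results concern equations with parameters. Weil (see [2]) and Abramov [1] showed that one cannot decide whether a linear differential or difference equation has a polynomial solution for some value of its parameters. We borrow their idea that polynomial solutions force exponents to be integers. Their coefficients, however, may be arbitrary rational functions of the parameters. Karimov, Kelmendi, Ouaknine and Worrell [5] proved multiple reachability undecidable for linear systems, by placing a Diophantine equation in the set of allowed initial conditions. Pogudin, Scanlon and Wibmer [9] proved that solvability of systems of nonlinear difference equations in real sequences is undecidable.

None of these sources of nonlinearity is available in (1). There is one equation, it is linear in one unknown sequence, its coefficients are affine in the initial conditions, and all initial conditions are allowed. We obtain squares from a second difference of three products of powers. The same device underlies the undecidability of finding trinomials in ideals; see Hofer [4] and the work cited there. We know of no earlier undecidability result for the matching of systems (1).

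Sections 2 and 3 develop the algebraic framework, and Sections 4 and 5 apply it to model matching. The symbols $\mathbf N,\mathbf Z,\mathbf Q,\mathbf R,\mathbf C$ have their usual meanings, with $0\in\mathbf N$.

## 2 The Difference Operators and their Adjoints

Sequences are real and indexed by $\mathbf Z$. Let $(\sigma w)(k)=w(k+1)$, and let $\mathbf 1$ be the constant sequence. For a Laurent polynomial $v=\sum v_kz^k$ put $\langle v,w\rangle=\sum v_kw(k)$. Every linear functional on $\mathbf R[z,z^{-1}]$ arises from a sequence in this way. With $\theta=z\,d/dz$ we have
$$\langle v,g(\sigma)w\rangle=\langle gv,w\rangle,\qquad \langle v,kw\rangle=\langle\theta v,w\rangle.\tag{4}$$
Each operator $(Tw)(k)=\sum_{l=0}^e\eta_l(k)w(k+l)$ has an adjoint $T^*$ on $\mathbf R[z,z^{-1}]$, defined by $\langle T^*v,w\rangle=\langle v,Tw\rangle$.

**Proposition 2.1.** *The equation $Tw=f$ has a solution if and only if $\langle v,f\rangle=0$ for all $v\in\ker T^*$.*

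**Proof:** Necessity is clear. Under the condition, $T^*v\mapsto\langle v,f\rangle$ is a well-defined functional on the image of $T^*$. Any linear extension of it is a solution. $\Box$

**Example 2.1.** In (2), constant desired outputs are reproduced by $u=0$. For $y^*(t)=\beta(t-\tau)$ with $\beta\neq0$, the equation at time $k+2$ reads
$$(k-\tau)(u(k)+u(k+1))-cu(k+1)=1.$$
The adjoint equation is $(1+z)(\theta-\tau)v=czv$, with solution $v=z^\tau(1+z)^c$. If $c\notin\mathbf N$, this is never a Laurent polynomial, so (2) is matchable. If $c\in\mathbf N$ and $\tau=0$, then $\langle v,\mathbf 1\rangle=2^c\neq0$, so the equations for $k=0,\dots,c$ are inconsistent.

The next proposition will turn open-loop inputs into a feedback law.

**Proposition 2.2.** *Let $\pi$ range over a finite-dimensional real affine space, and let $\tau$ be an affine function of $\pi$. Let*
$$(T_\pi w)(k)=\sum_{l=0}^e\big(g_lk+\eta_l(k,\pi)\big)w(k+l),$$
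*where each $\eta_l$ is 3-periodic in $k$ and affine in $\pi$. Suppose that $g(z)=\sum g_lz^l$ has degree $e\ge1$, that its zeros lie in $e^{-\gamma}<|z|<1$, and that every $T_\pi^*$ is injective. Then exactly one solution $w_\pi$ of $T_\pi w=\mathbf 1$ minimizes*
$$\sum_k\frac{w(k)^2}{\cosh 2\gamma(k-\tau)}.\tag{5}$$
*The number $w_\pi(0)$ is real-analytic in $\pi$, and $w_\pi(k)\to0$ as $k\to+\infty$.*

**Proof:** Let $\mathcal H$ be the Hilbert space of sequences with squared norm $\sum w(k)^2/\cosh2\gamma k$. Thus $w\in\mathcal H$ means $e^{-\gamma|k|}w\in\ell^2$. The operator $\hat T=(1+|k|)^{-1}T_\pi$ is bounded on $\mathcal H$ and affine in $\pi$.

We first show that $\hat T$ maps $\mathcal H$ onto itself. Given $f\in\mathcal H$, Proposition 2.1 supplies a sequence $w$ with $\hat Tw=f$. Put $W(k)=(w(k),\dots,w(k+e-1))$, and let $\Gamma$ be the companion matrix of $g$. Since $g_0g_e\ne0$, for large $|k|$ we have
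$$W(k+1)=(\Gamma+O(1/|k|))W(k)+O(|f(k)|),$$
$$W(k)=(\Gamma^{-1}+O(1/|k|))W(k+1)+O(|f(k)|).$$
The spectral radii of $\Gamma$ and $\Gamma^{-1}$ are less than $1$ and $e^\gamma$ respectively. So there are norms $|\cdot|$, $|\cdot|'$ and constants $\rho<1$, $\rho'<e^\gamma$, $C$ with
$$|W(k+1)|\le\rho|W(k)|+C|f(k)|\quad(k\gg0),\tag{6}$$
$$|W(k)|'\le\rho'|W(k+1)|'+C|f(k)|\quad(k\ll0).$$
After multiplication by $e^{-\gamma|k|}$, both are contractive recursions with square-summable forcing. Hence $w\in\mathcal H$.

Let $\Delta$ be multiplication by
$$\frac{\cosh2\gamma(k-\tau)}{\cosh2\gamma k}=\cosh2\gamma\tau-\sinh2\gamma\tau\,\tanh2\gamma k.$$
This operator is bounded, positive, invertible and analytic in $\tau$, and (5) equals $(\Delta^{-1}w,w)_{\mathcal H}$. Let $\hat T^\dagger$ be the Hilbert space adjoint. Since $\hat T$ is onto, $\hat T\Delta\hat T^\dagger$ is invertible. Put
$$w_\pi=\Delta\hat T^\dagger(\hat T\Delta\hat T^\dagger)^{-1}f,\qquad f(k)=\frac1{1+|k|}.$$
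This solves $T_\pi w=\mathbf 1$, and $\Delta^{-1}w_\pi$ is orthogonal to $\ker\hat T$. It is therefore the unique minimizer. The formula is analytic in $\pi$, and (6) gives $w_\pi(k)\to0$. $\Box$

## 3 The Diophantine Factors

By the Davis–Putnam–Robinson–Matiyasevich theorem [8], every recursively enumerable set has the form $\{a:\exists x\in\mathbf N^s,\ P(a,x)=0\}$ with $P$ an integer polynomial. Apply this to the halting set, write each unknown as a sum of four squares, and introduce new unknowns for products. We obtain a number $m$ for which the following problem is $\Sigma_1^0$-complete: given a finite system $Q$ of equations of degree at most two in $X_1,\dots,X_m$, with integer coefficients, decide whether it has an integer solution.

Fix this $m$ and put
$$M=\binom{m+2}{2},\qquad r=m+M+2,\qquad N=r+1.$$
Vectors in $\mathbf R^{r+1}$ have coordinates $0,\dots,r$. Let $\lambda_1,\dots,\lambda_M$ be the linear forms $X_i$ $(0\le i\le m)$ and $X_i+X_j$ $(0\le i<j\le m)$, with $\lambda_1=X_0$.

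**Proposition 3.1.** *From $Q$ one can compute integer linear forms $\mu_1,\dots,\mu_M$ in the coordinates $m+1,\dots,m+M$ such that $Q$ has an integer solution if and only if some $X,Y\in\mathbf Z^{r+1}$ satisfy*
$$X_0=1,\qquad\lambda_p(Y)=0,\qquad\lambda_p(X)^2+\mu_p(Y)=0\qquad(1\le p\le M).\tag{7}$$

**Proof:** Use $X_0$ to make each equation of $Q$ homogeneous of degree two. The squares $\lambda_p^2$ form a basis of the quadratic forms in $X_0,\dots,X_m$. So the system says that the vector $(\lambda_p(X)^2)_p$ lies in a computable subspace $E\subseteq\mathbf Q^M$.

Compute an integer $M\times M$ matrix whose columns generate $E\cap\mathbf Z^M$. Its rows, applied to $(Y_{m+1},\dots,Y_{m+M})$, are the required forms. The conditions $\lambda_p(Y)=0$ say only that $Y_0=\dots=Y_m=0$. $\Box$

Write $\lambda_{pi},\mu_{pi}$ for the coefficients of these forms. They vanish for $i=r-1$ and $i=r$. Put
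$$z_p=\frac1{p+1},\qquad h(z)=\prod_{p=1}^M(z-z_p)^3,\qquad H(x)=\prod_{p=1}^M(x-z_p^3)^3.$$
We need polynomials $\phi_0(z)=zP_0(z^3)$ and $\phi_i(z)=P_i(z^3)$, $1\le i\le r$, such that
$$\phi_i(z_p+s)=\exp(\lambda_{pi}s+\mu_{pi}s^2)+O(s^3)\qquad(1\le p\le M).\tag{8}$$

**The Diophantine Factors (DF) Algorithm.**

**Input:** The system $Q$.

**Output:** The polynomials $\phi_i$, $G$ and $G_i$.

**STEP 1:** Compute the forms $\mu_p$.

**STEP 2: FOR** $i=0$ **TO** $r$:

> **Substep 2a:** Find $H_i\in\mathbf Q[x]$ of degree less than $3M$ such that (8) holds with $P_i=H_i$.
>
> **Substep 2b:** Try $P_i=H_i+CH$ for $C=1,2,\dots$ **UNTIL** $P_i(1)\ne1$ and the zeros of $P_0\cdots P_i$ are simple and lie in $0<|x|<1$.

**STEP 3:** Put $G(z)=\prod_iP_i(z^3)$ and $G_i=G\cdot\theta\phi_i/\phi_i$.

**Theorem 3.1.** *The DF-Algorithm stops on every input, and its output satisfies (8). The zeros of $G$ are simple and lie in $0<|z|<1$. Moreover $G,G_i\in\mathbf Q[z^3]$ and $\deg G_i\le\deg G=9MN$.*

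**Proof:** Condition (8) prescribes rational values for $P_i,P_i',P_i''$ at the distinct points $z_p^3$, with $P_i(z_p^3)\neq0$. Hermite interpolation gives $H_i$, and adding $CH$ preserves these values.

As $C\to\infty$, the zeros of $P_i$ tend to the points $z_p^3\in(0,1)$. Each zero solves $-H_i(x)/H(x)=C$, and it is multiple only if $C$ is one of the finitely many critical values of this nonconstant rational function. Only finitely many $C$ give a zero shared with an earlier $P_j$, or give $P_i(1)=1$. So every large $C$ passes the test, which is decidable [10]. The remaining assertions follow from Step 3. $\Box$

Let $\Pi$ be the affine space of pairs $\pi=(\tau,n)$, where $\tau\in\mathbf R$ and $n:\mathbf Z\to\mathbf R^{r+1}$ is 3-periodic with $n_0(k)+n_r(k)=2$. Define
$$(L_\pi w)(k)=(k-\tau)\,(G(\sigma)w)(k)-\sum_{i=0}^rn_i(k)\,(G_i(\sigma)w)(k),\qquad T_\pi=h(\sigma)L_\pi.\tag{9}$$
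The operator $T_\pi$ has the form required in Proposition 2.2, with $g=hG$.

**Theorem 3.2.** *(a) If $Q$ has no integer solution, then $T_\pi^*$ is injective for every $\pi\in\Pi$.*

*(b) If $Q$ has an integer solution, then there are $\pi=(0,n)\in\Pi$, with $n$ integer-valued, and $v\in\mathbf Q[z]$ such that $T_\pi^*v=0$ and $v(1)\ne0$.*

**Proof:** For $\nu\in\mathbf N^{r+1}$ write $\phi^\nu=\prod_i\phi_i^{\nu_i}$. By (8),
$$\phi^\nu(z_p+s)=1+\lambda_p(\nu)s+\Big(\mu_p(\nu)+\tfrac12\lambda_p(\nu)^2\Big)s^2+O(s^3).\tag{10}$$

Since $T_\pi^*v=L_\pi^*(hv)$, we begin with the kernel of $L_\pi^*$. Say that a Laurent polynomial has *class* $j$ if all its exponents are congruent to $j$ modulo 3. For $V$ of class $j$, (4) gives
$$L_\pi^*V=G\cdot\Big(\theta V-\Big(\tau+\sum_in_i(j)\frac{\theta\phi_i}{\phi_i}\Big)V\Big),\tag{11}$$
which again has class $j$. So the kernel splits into classes.

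A nonzero kernel element of class $j$ satisfies
$$\frac{V'}V=\frac\tau z+\sum_in_i(j)\frac{\phi_i'}{\phi_i}.$$
The residue at a zero of $P_i(z^3)$ shows that $n_i(j)\in\mathbf N$. The residue at $0$ then shows that $\tau\in\mathbf Z$. Hence $V$ is a constant multiple of $z^\tau\phi^{n(j)}$. Comparing classes gives $j\equiv\tau+n_0(j)\pmod3$. Also $n_0(j)\in\{0,1,2\}$, because $n_0+n_r=2$.

Different classes therefore have different values of $n_0$, and every element of $\ker L_\pi^*$ can be written as
$$V=z^\tau\big(c_0\phi^{\nu^0}+c_1\phi^{\nu^1}+c_2\phi^{\nu^2}\big),\qquad\nu^j\in\mathbf N^{r+1},\quad\nu^j_0=j.\tag{12}$$
A missing term has $c_j=0$.

We next decide when $h$ divides a nonzero $V$ of this form. The first two coefficients of (10) at $p=1$ give $c_0+c_1+c_2=0$ and $c_1+2c_2=0$. So $(c_0,c_1,c_2)$ must be a nonzero multiple of $(1,-2,1)$. Put
$$X=\nu^1-\nu^0,\qquad Y=\nu^0-2\nu^1+\nu^2.$$
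The coefficient of $s$ in $\phi^{\nu^0}-2\phi^{\nu^1}+\phi^{\nu^2}$ at $z_p$ is $\lambda_p(Y)$. When it vanishes, the three numbers $\lambda_p(\nu^j)$ form an arithmetic progression with difference $\lambda_p(X)$. The coefficient of $s^2$ is then $\mu_p(Y)+\lambda_p(X)^2$. Thus, for these $c_j$, the polynomial $h$ divides $V$ exactly when (7) holds. With Proposition 3.1, this proves (a).

For (b), take a solution of (7). Then $Y_0=0$. The last two coordinates do not occur in (7), so we may assume $X_r=-1$ and $Y_r=0$. For a large integer $C$, the vectors
$$\nu^0=(0,C,\dots,C,2),\qquad\nu^1=\nu^0+X,\qquad\nu^2=\nu^0+2X+Y$$
lie in $\mathbf N^{r+1}$ and satisfy $\nu^j_0=j$ and $\nu_r^j=2-j$. Put $n(k)=\nu^{k\bmod3}$ and $V=\phi^{\nu^0}-2\phi^{\nu^1}+\phi^{\nu^2}$. Then $L_\pi^*V=0$ by (11), and $v=V/h$ is a polynomial.

If $V(1)=0$, increase $Y_{r-1}$ by one. This preserves (7), and it multiplies the nonzero number $\phi^{\nu^2}(1)$ by $\phi_{r-1}(1)\neq1$. The other two terms do not change, so now $v(1)\ne0$. $\Box$

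## 4 The Model Matching Problem

We now store $\pi$ in the initial conditions of the desired system (3). Put $Z=2\sigma^N$. Then (3) is equivalent to $(Z-1)(Z^3-1)y=0$, so all its poles have modulus $2^{-1/N}<1$.

**The Plant Construction (PC) Algorithm.**

**Input:** The system $Q$.

**Output:** A bilinear system $F_Q$.

**STEP 1:** Run the DF-Algorithm.

**STEP 2:** Form the following linear expressions in $y$:
$$R=\tfrac13(1+Z+Z^2)y,\qquad B=(Z-1)R,$$
$$U_i=(Z-1)\sigma^{i+1}y\quad(0\le i<r),\qquad U_r=2B-U_0.$$

**STEP 3:** With a dot denoting the pointwise product, form
$$\Omega=h(Z)\Big[R\cdot G(\sigma^N)u-\sum_{i=0}^rU_i\cdot G_i(\sigma^N)u\Big]-B.$$

**STEP 4:** Put $K=12MN^2$ and $F_Q[y,u](t)=A_dy(t)+\Omega(t-K)$.

The expression $\Omega(t)$ involves $y$ and $u$ only at times $t,\dots,t+K-1$. So $F_Q$ has the form (1), with rational coefficients. Neither $N$ nor $K$ depends on $Q$.

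Put $x(t)=(y(t-1),\dots,y(t-4N))$. Along desired outputs, each $y(t+j)$ is a fixed linear function of $x(t)$. In particular $B(t)=b(x(t))$ for a nonzero linear form $b$, independent of $Q$.

**Theorem 4.1.** *Let the desired system be (3).*

*(a) If $Q$ has no integer solution, then $F_Q$ is matched by a law $u(t)=S(x(t))$, where $S$ is real-analytic on $\{b\ne0\}$ and zero on $\{b=0\}$. Along every desired output, $u(t)\to0$ as $t\to+\infty$.*

*(b) If $Q$ has an integer solution, then some rational-valued desired output is reproduced by no input.*

**Proof:** Fix $t_0\in\mathbf Z$. For a sequence $f$ write $f^\flat(k)=2^kf(t_0+Nk)$, so that $(Zf)^\flat=\sigma f^\flat$. A sequence $y$ is a desired output exactly when each of
$$y_j=(\sigma^jy)^\flat,\qquad 0\le j<N,$$
is a constant multiple of $k$ plus a 3-periodic sequence. Therefore, along a desired output,
$$R^\flat(k)=\beta k+\alpha,\qquad B^\flat=\beta,\qquad U_i^\flat\text{ is 3-periodic}.$$
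Every choice of $\alpha,\beta$ and of 3-periodic $U_0^\flat,\dots,U_{r-1}^\flat$ occurs. Indeed, the $y_j$ can be chosen independently, so we may take $y_0(k)=\beta(k-1)+\alpha$ and solve $(\sigma-1)y_{i+1}=U_i^\flat$.

Put $w(k)=u(t_0+Nk)$. If $\beta\neq0$, then (9) gives
$$\Omega^\flat=\beta\,(T_\pi w-\mathbf 1),\qquad\pi=\big(-\alpha/\beta,\ U^\flat/\beta\big)\in\Pi.\tag{13}$$
If $\beta=0$ and $w=0$, then $\Omega^\flat=0$.

**Case I: $Q$ has no integer solution.** By Theorem 3.2(a), Proposition 2.2 applies for large $\gamma$ and gives the solutions $w_\pi$.

For $\pi=(\tau,n)$ put $\pi^+=(\tau-1,\sigma n)$. We have $T_{\pi^+}\sigma=\sigma T_\pi$, and (5) is unchanged when $(\pi,w)$ is replaced by $(\pi^+,\sigma w)$. Uniqueness of the minimizer gives
$$w_{\pi^+}=\sigma w_\pi.\tag{14}$$

For a state $x=x(t)$ with $b(x)\neq0$, define $\pi(x)\in\Pi$ by
$$\tau=-R(t)/B(t),\qquad n(j)=2^jU(t+jN)/B(t)\quad(j=0,1,2).$$
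Each entry is a linear form in $x$ divided by $b(x)$. Set $S(x)=w_{\pi(x)}(0)$ when $b(x)\ne0$, and $S(x)=0$ otherwise. This function has the stated regularity.

Apply this law to a desired output, and consider the times $t=t_0+Nk$. If $\beta=0$, the law gives $w=0$. If $\beta\ne0$, let $\pi=(\tau,n)$ be as in (13). Then $\pi(x(t))=(\tau-k,\sigma^kn)$, so $w=w_\pi$ by (14). In both cases $\Omega^\flat=0$ and $w(k)\to0$. Taking $t_0=0,\dots,N-1$ proves (a).

**Case II: $Q$ has an integer solution.** Take $n$ and $v$ from Theorem 3.2(b). With $t_0=0$, choose a rational-valued desired output $y^*$ having $\alpha=0$, $\beta=1$ and $U^\flat=n$. By (13), every input $u$ satisfies
$$\sum_{k=0}^{\deg v}2^kv_k\,F_Q[y^*,u](K+Nk)=\langle v,T_\pi w-\mathbf 1\rangle=-v(1)\ne0.\tag{15}$$
So no input reproduces $y^*$. $\Box$

**Corollary 4.1.** *Fix the desired system (3) and $K=12MN^2$. Matchability of systems (1) with rational coefficients is $\Pi_1^0$-complete. Existence of a matching controller is undecidable for every class of controllers that contains the static laws which are real-analytic on $\{b\ne0\}$ and zero on $\{b=0\}$.*

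**Proof:** Theorem 4.1 gives hardness in both statements. It remains to show that non-matchability is recursively enumerable.

For fixed $y^*$, the equations $F[y^*,u](t)=0$, $t\ge0$, are linear in $u$. By Proposition 2.1, with zero equations for $t<0$, they are inconsistent only if finitely many of them are. For a given horizon, the existence of a desired output with inconsistent equations is a first-order sentence over $\mathbf R$, which is decidable [10]. We can therefore try the horizons one by one. $\Box$

**Remark 4.1.** (1) It follows that no computable function of the coefficients bounds the horizon at which a non-matchable system first fails.

(2) The obstruction also excludes arbitrarily accurate matching with uniformly bounded inputs. By (15) and bilinearity, there is $c>0$ such that every solution $(y,u)$ of $F_Q=0$ for $t\ge0$ satisfies
$$\max|y-y^*|\cdot(1+\max|u|)\ge c,$$
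where the maxima are taken over $0\le t\le K+N\deg v$.

(3) For the linear laws of [6], the bilinear problem is decidable. Along desired outputs, a linear law reduces to one whose memory is the order of $A_d$. Then $F[y^*,Sy^*](0)$ is a polynomial in the initial conditions, with coefficients affine in the gains. Its vanishing is a finite linear system.

## 5 The Model Matching Problem with Bounded Inputs

The law in Theorem 4.1 need not be continuous across the hyperplane. We now treat regular laws, at the price of systems of higher degree. The notation of this section is independent of Sections 3 and 4. We read exponents from a Taylor expansion at $1$, an idea familiar from Denef [3].

**Theorem 5.1.** *Let the desired system be $y(t)=\frac12y(t-1)$. From $P\in\mathbf Z[\nu_1,\dots,\nu_m]$ one can compute a system that expresses $y(t)$ as a polynomial in past inputs and outputs, with rational coefficients and no constant term, such that:*

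*(a) if $P$ has a zero in $\mathbf N^m$, a law $u(t)=S(y(t-1))$ with $S\in\mathbf Q[y]$ matches the desired system;*

*(b) otherwise no input that is bounded for $t\geq 0$ reproduces $y^*(t)=2^{-t}$.*

*Hence matching is undecidable for every class of controllers that contains these polynomial laws and generates, from desired outputs, only inputs bounded for $t\ge0$. Polynomial static laws and continuous static laws are two such classes.*

**Proof:** We shall twice use the following consequence of the Vandermonde determinant.

(V) A nonzero linear combination of at most $2m$ exponentials $e^{\nu s}$ cannot vanish to order $2m$ at $s=0$.

**Step 1: two operators.** For $x(t)=x_02^{-t}$ with $x_0\in\mathbf C\setminus\{0\}$, define
$$(Df)(t)=(1-x(t)^{-1})f(t-1),\qquad(Jf)(t)=x(t)f(t)+2(1-x(t))f(t-1).$$
Then
$$Dx^k=2^k(x^k-x^{k-1}),\qquad Jx^k=(1-2^{k+1})x^{k+1}+2^{k+1}x^k.$$
It follows that $DJ=2JD$ on Laurent polynomials in $x$, and that $Jx^{-1}=x^{-1}$. The polynomial $e_j=J^j1$ has degree $j$, and $De_j=2^j(e_j-x^{-1})$.

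Let $\mathcal N_k$ be the span of $x^{-1},\dots,x^{-k}$. For polynomials $\psi$ and $B(a)=\sum B_ja^j$ we obtain
$$\psi(D)B(J)1\in\sum_j\psi(2^j)B_je_j+\mathcal N_{\deg\psi}.\tag{16}$$

*Claim.* Let $\psi\neq0$ have degree at most $2m$. Let $B=R+a^{2m}(a-1)^{2m}C$, with $\deg R<2m$ and $\deg C<4m$. If $\psi(D)B(J)1$ agrees with an element of $\mathcal N_{2m}$ at $10m$ consecutive times, then $C=0$.

Indeed, the difference is a Laurent polynomial with exponents in $[-2m,8m-1]$ and with $10m$ distinct nonzero roots, so it vanishes. By (16), $B$ has at most $2m$ terms. The same is then true of $(a-1)^{2m}C$, and (V) gives $C=0$.

**Step 2: the parameters.** A parameter is a pair $c=(\nu,\chi)$, where $\nu\in\mathbf C^m$, $P(\nu)=0$, and $\chi$ is a monic complex polynomial of degree $m$. Put
$$R_\nu(a)=\sum_{i=1}^m\sum_{l<2m}\binom{\nu_i}{l}(a-1)^l.$$
Let $C_c$ be the polynomial whose $4m$ coefficients list the coefficients of $R_\nu$, the entries of $\nu$, and the lower coefficients of $\chi$. Define
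$$B_c=R_\nu+a^{2m}(a-1)^{2m}C_c,\qquad f_c=(J-1)^{2m}u+B_c(J)1.$$
Say that $c$ *fits at time $t$* if $\chi(D)f_c$ agrees with an element of $\mathcal N_m$ at the times $t,\dots,t+11m$. This depends only on $c$ and the window
$$\mathbf w(t)=(x(t),u(t-3m),\dots,u(t+11m)).$$

Suppose $c$ fits at $t$ and $c'=(\nu',\chi')$ fits at $t+1$. Apply $\chi'(D)$ to the first relation and $\chi(D)$ to the second, and subtract. Then $(\chi\chi')(D)(B_c-B_{c'})(J)1$ agrees with an element of $\mathcal N_{2m}$ at the times $t+m+1,\dots,t+11m$. The Claim gives $C_c=C_{c'}$, so $c=c'$. The two elements of $\mathcal N_m$ also coincide, since they agree at $11m$ times.

**Step 3: the system.** Let $\mathcal Z$ be the set of complex windows, with $x\neq0$, for which some parameter fits. It is constructible and defined over $\mathbf Q$. We show that it is closed in $\{x\ne0\}$.

Take a sequence in $\mathcal Z$ that converges to a window with $x\ne0$, and let $c_k$ be fitting parameters. The restrictions of $\mathcal N_m$ to $11m+1$ consecutive times form a subspace that does not depend on $x$. So if $C_{c_k}$ has a bounded subsequence, a limit parameter fits the limit window. Otherwise divide $\chi_k$ by its norm, divide $f_{c_k}$ by $\|C_{c_k}\|$, and pass to a convergent subsequence. The term containing $u$ disappears, and the limit contradicts the Claim with $\|C\|=1$.

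The Euclidean and Zariski closures of a constructible set coincide. Elimination therefore computes polynomials over $\mathbf Q$ whose common zeros in $\{x\neq0\}$ form $\mathcal Z$. Let $\Theta$ be the sum of their squares. With $t'=t-11m-1$, our system is
$$y(t)-\tfrac12y(t-1)+y(t')\,\Theta\big(y(t'),u(t'-3m),\dots,u(t'+11m)\big)=0.$$
Along a nonzero desired output $x=y^*$, and for real $u$, it says that some parameter fits at $t'$.

**Step 4: proof of (a).** Let $P(\nu)=0$ with $\nu\in\mathbf N^m$, and put $\chi(z)=\prod_i(z-2^{\nu_i})$. Then
$$U(a)=\frac{\sum_ia^{\nu_i}-B_c(a)}{(a-1)^{2m}}$$
is a polynomial. For $u=U(J)1$ we get $f_c=\sum_ie_{\nu_i}$, so $c$ fits at all times by (16). This input is a fixed polynomial in $x(t)=\frac12y(t-1)$. The zero desired output is reproduced by every input.

**Step 5: proof of (b).** Suppose that $u$ reproduces $x(t)=2^{-t}$ and is bounded for $t\ge0$. By Step 2, a single parameter $c$ satisfies $\chi(D)f_c\in\mathcal N_m$ on $t\ge0$. Since $x(0)=1$, the operators $D$ and $J$ act on sequences indexed by $t\geq0$. For such sequences define
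$$\tilde f(a)=\sum_{t\ge0}\omega_t(a)f(t),\qquad\omega_t(a)=2^{-t}\prod_{i=0}^{t-1}\frac{a-2^{-i}}{1-2^{-i-1}}.$$
If $f(t)=O(2^{kt})$, then $\tilde f$ is holomorphic for $|a|<2^{1-k}$. The identities
$$2^{-t}\omega_t+2(1-2^{-t-1})\omega_{t+1}=a\omega_t,\qquad(1-2^{t+1})\omega_{t+1}(a)=(1-a)\omega_t(2a)$$
give
$$\widetilde{Jf}(a)=a\tilde f(a),\qquad\widetilde{Df}(a)=(1-a)\tilde f(2a).$$

Since $Jx^{-1}=x^{-1}$, the transform of $x^{-1}$ is zero. The space $\mathcal N_m$ is spanned by the sequences $D^jx^{-1}$, $j<m$, so all its transforms vanish near $0$. From $D1=1-x^{-1}$ we get $\tilde1(a)=(1-a)\tilde1(2a)$. Since $\tilde1(1)=1$, comparison of the lowest nonzero Taylor coefficients gives $\tilde1(0)\ne0$.

Thus $D$ acts on the germs $\tilde f/\tilde1$ at $0$ by the substitution $a\mapsto2a$. The germ $\Phi=\tilde f_c/\tilde1=\sum\Phi_ja^j$ therefore satisfies $\chi(2^j)\Phi_j=0$ for all $j$. So it is a polynomial with at most $m$ terms.

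Because $u$ is bounded, the identity
$$(\Phi-B_c)\,\tilde1=(a-1)^{2m}\tilde u$$
extends to the disc $|a|<2$, which contains $a=1$. Hence
$$\Phi(e^s)-\sum_ie^{\nu_is}=O(s^{2m}).$$
By (V), the left side vanishes identically. So each $\nu_i$ is an exponent of $\Phi$, and $\nu$ is a zero of $P$ in $\mathbf N^m$.

The final assertion follows from the undecidability of Hilbert's tenth problem [8]. $\Box$

## 6 Concluding Remark

The algorithms of [6] cannot be extended to a complete test for arbitrary controllers, even for bilinear systems and one stable desired system. For systems of arbitrary degree, the same is true of polynomial laws and of continuous laws. Both results concern exact matching for all initial conditions, and they leave local and generic methods intact. We have not tried to minimize the order $4N$. We do not know whether matching by an everywhere continuous static law is decidable for bilinear systems.
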